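# On Optimal Delay Aware Shared Access and the Value of Congestion Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network of Chen, Pappas, Kountouris and Angelakis, in which a Poisson field of saturated secondary nodes shares a channel with a bursty primary link subject to an average delay constraint. They found the best secondary access probability when there is no congestion control and the secondary power is fixed below a bound. With the same success probabilities, we maximize the secondary throughput over all causal random access protocols, at any power, with or without power control. In a power range containing theirs, we also solve the problem for every congestion threshold. In that range, omitting congestion control costs a factor of at most $1+1/\sqrt{2(1-\rho)}$ at primary load $\rho$, which is tight up to an additive constant as $\rho\to1$. At any fixed power, a randomized threshold with one traffic-independent access probability attains a fraction $e^{-1/e}$ of the optimum, and no such access probability has a better universal guarantee.

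## 1 Introduction

Underlay spectrum sharing lets many low-power devices transmit while a licensed link is active. Their interference slows the licensed link, so its packets wait longer and it leaves fewer idle slots. How much interference is acceptable therefore depends on the licensed user's backlog.

Reporting that backlog to the devices takes signaling. A designer needs to know both the best protocol with full information and how much is lost with one bit of information, or none.

### 1.1 Related Work

Chen, Pappas, Kountouris and Angelakis [1] (journal version [2]), extending [3], let Poisson distributed secondary nodes use one access probability while the primary queue holds between $1$ and $M$ packets, and silence them above $M$. Their main optimization result [1, Theorem 2] gives the best probability for $M=\infty$ and a fixed power satisfying $P_2/P_1<(d_s/d_p)^\alpha$. Finite $M$ and the choice of power are treated numerically, and other protocols are not considered.

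The problem is one of service rate control. Monotone optimal policies were studied by Stidham and Weber [4]. George and Harrison [5] solve the optimality equations of a continuous-time queue through a first-order recursion, and Ata [6] solves a constrained finite-buffer problem explicitly. Our Theorem 1 follows this approach, combined with occupation measures [7]. Its new content is the explicit solution for the present network.

Asymptotic tradeoffs between reward and delay appear in [8], [9]. Worst-case guarantees for simple policies are known in pricing [10], [11], and we borrow from there the device of averaging the optimal action. The closest result is that of Bergquist and Elmachtoub [11]: in an M/M/1 queue, one price with a cutoff earns half the optimal profit, while a price without a cutoff can be arbitrarily poor. These guarantees rely on turning arrivals away, which is impossible here.

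### 1.2 Contribution

We call the network *regular* if the power is fixed with $P_2/P_1\le 2^{\alpha/2}(d_s/d_p)^\alpha$, or is controlled under a cap $P_2$ with $P_2/P_1\le(d_s/d_p)^\alpha$. This includes the setting of [1, Theorem 2].

- For every power, we find the optimum over all causal protocols. The solution in [1] is strictly suboptimal whenever the delay constraint forces it below its unconstrained value, except at the smallest feasible delay (Theorem 1).
- For regular networks, we solve the problem for every threshold $M$. With power control, the optimal probability and power obey a closed-form relation (Theorem 2 and Proposition 1).
- For regular networks, we determine the worst-case cost of omitting congestion control, up to an additive constant in heavy traffic (Theorem 3).
- At fixed power, we find the best traffic-independent access probability for one-bit signaling (Theorem 4). If the network is also regular, the protocol of [1], optimally tuned, attains more than $55\%$ of the optimum (Theorem 5).

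## 2 System Model

### 2.1 Network Topology

We use the model of [1]. The primary transmitter (PT) has power $P_1$ and lies at distance $d_p$ from its receiver, which is at the center of a disk of radius $R$. The secondary transmitters (STs) are saturated, have link distance $d_s$, and form a Poisson process of intensity $\lambda_s$. Fading is Rayleigh, the pathloss exponent is $\alpha>2$, the noise power is $\sigma^2>0$, and the SINR threshold is $\theta$. Locations and fading are independent across slots.

The primary queue starts empty and holds $Q_n$ packets at the start of slot $n$. The slot is *busy* if $Q_n>0$, and the PT then attempts one packet. At the end of each slot a packet arrives with probability $\lambda$, independently of everything else.

### 2.2 Protocol Model

In each slot the STs use a common access probability $q$ and power $P$. With *fixed power*, $P=P_2$. With *power control*, $P\in[0,P_2]$.

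A *causal* protocol chooses $(q,P)$, possibly at random, from $Q_n$ and the entire past, without seeing the current locations or fading. It is *stationary* if the law of its choice depends only on $Q_n$. We single out three stationary classes.

- A *threshold* protocol uses one action for $1\le Q\le M$ and is silent for $Q>M$, as in [1].
- A *static* protocol is a threshold protocol with $M=\infty$.
- A *randomized threshold* protocol, with $0\le M\le\infty$, also uses its action at $Q=M+1$ with some probability. The PT tosses the coin, so one broadcast bit per busy slot suffices.

## 3 Physical Model and Efficient Actions

Let $\bar d$ be the mean distance from the PT to a uniform point of the disk, and set

$$\kappa=\frac{\pi d_s^2\theta^{2/\alpha}}{\operatorname{sinc}(2/\alpha)},\qquad x=\lambda_s\kappa q,\qquad \beta(P)=\frac{d_p^2}{d_s^2}\Big(\frac P{P_1}\Big)^{2/\alpha},\qquad \hat\mu=e^{-\theta\sigma^2d_p^\alpha/P_1},$$

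$$\nu(P)=\frac{\theta\sigma^2d_s^\alpha}{P},\qquad k(P)=\Big[1+\frac{d_s^2}{\bar d^2}\Big(\frac{\theta P_1}{P}\Big)^{2/\alpha}\Big]^{-1},\qquad A(P)=\frac{k(P)e^{-\nu(P)}}{\kappa}.$$

By [1, Section 3], the primary success probability and the secondary throughput per unit area in a busy slot are

$$\mu=\hat\mu e^{-\beta x},\qquad r=Axe^{-x}.\tag{1}$$

The factor $k$ comes from an approximation in [1, Proposition 1]. We take (1) as the definition of the model.

In an idle slot $k$ is replaced by $1$, and the action does not affect the queue. The STs therefore always use $P=P_2$ and $x=\bar x:=\min\{1,\lambda_s\kappa\}$ there, obtaining

$$c=e^{-\nu(P_2)}\bar xe^{-\bar x}/\kappa .$$

Let $u=1-e^{-\beta x}$ be the fraction of primary service lost to interference. We identify a busy-slot action with its pair $(u,r)$. The action set $\mathcal A$ is compact and contains *silence*, $(0,0)$. Since $A/\beta$ is bounded, there is a constant $K$ such that every action satisfies

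$$u<1,\qquad r<c,\qquad r\le Ku .$$

Put $\beta_2=\beta(P_2)$ and $\bar u=1-e^{-\beta_2\bar x}$. Regularity means $\beta_2\le2$ with fixed power, or $\beta_2\le1$ with power control. The assumption in [1] is $\beta_2<1$.

One action *dominates* another if its $u$ is no larger and its $r$ is no smaller. An action is *efficient* if no other action dominates it.

**Proposition 1.** *In a regular network, the efficient actions form the graph $r=f(u)$ of a continuous, strictly increasing, strictly concave function on $[0,\bar u]$. It satisfies $f(0)=0$ and is $C^1$ in the interior. With fixed power, these are the actions $0\le x\le\bar x$. With power control, they are silence and*

$$x=\min\{t,\bar x\},\qquad P=\min\{\omega^{-1}(t),P_2\},\qquad 0<t\le\max\{\bar x,\omega(P_2)\},\tag{2}$$

*where $\omega(P)=k(P)-\alpha\nu(P)/2$ and $\omega^{-1}(1)=\infty$.*

*Proof:* See Appendix A.

**Remark 1.** When neither cap is reached, (2) reads $q=\omega(P)/(\lambda_s\kappa)$. This relation involves neither the traffic, the delay bound nor the threshold.

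## 4 Performance Metrics

Let $r_n$ equal $c$ in an idle slot and the value of $r$ used in a busy slot. The secondary throughput and primary delay are

$$T=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E[r_n],\qquad D=\limsup_{N\to\infty}\frac1{\lambda N}\sum_{n<N}\mathbb E\big[Q_n+\mathbf 1_{Q_n>0}\big].$$

In steady state the mean busy-slot service rate is $\bar\mu=\lambda/\mathbb P[Q>0]$. Hence $D=\bar Q/\lambda+1/\bar\mu$, which is the metric of [1].

Silence in all busy slots gives the smallest delay,

$$D_0=\frac{1-\lambda}{\hat\mu-\lambda}+\frac1{\hat\mu}.$$

Throughout, $0<\lambda<\hat\mu$ and $D_0<D_{\max}<\infty$. A protocol is *feasible* if $D\le D_{\max}$. We write $T^*$ for the best throughput of a feasible causal protocol, and $T_M^*$ for that of a feasible protocol with threshold $M$.

## 5 Analysis of the Primary Queue

**Lemma 1.** *For every causal protocol with finite delay, some stationary protocol has the same throughput and no larger delay. The value $T^*$ is attained, and is concave and nondecreasing in $D_{\max}$.*

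*Proof:* See Appendix B.

For a stationary protocol, let $\pi_i=\mathbb P[Q=i]$ in steady state. Let $\mu_i,u_i,r_i$ be the mean values at $Q=i$, with $\mu_0=0$ and $u_0=1$. The balance equations are

$$\lambda(1-\mu_i)\pi_i=(1-\lambda)\mu_{i+1}\pi_{i+1},\qquad i\ge0.\tag{3}$$

Raising service rates lowers the ratios $\pi_{i+1}/\pi_i$, and so makes $Q$ stochastically smaller. We refer to this fact as *monotonicity*. Define

$$\rho=\frac\lambda{\hat\mu},\qquad \delta=1-\rho,\qquad h=\frac{\delta}{1-\lambda},\qquad \zeta=1-h,\qquad \gamma=\frac{\rho}{1-\lambda}.$$

The next lemma is a decomposition of the Fuhrmann–Cooper type [12].

**Lemma 2.** *For a stationary protocol with finite delay, the numbers $y_i=\pi_iu_i/\delta$, $i\ge0$, sum to one, and $\pi_i\le h$. With $Y=1-y_0$ and $B=\lambda(D-D_0)$,*

$$\pi_0=\delta(1-Y),\qquad B=\sum_{i\ge1}(i+\delta)y_i,\qquad T=c\delta+\sum_{i\ge1}\pi_i(r_i-cu_i).\tag{4}$$

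*For a threshold protocol, put*

$$\xi=\zeta+\frac{\gamma u}{1-u},\qquad S_M(\xi)=\sum_{i=1}^M\xi^{i-1},\qquad \ell_M(\xi)=\frac{\sum_{i=1}^Mi\xi^{i-1}}{S_M(\xi)}.$$

*Its values $Y=Y_M(u)$ and $B=B_M(u)$ satisfy*

$$\frac1{1-Y}=1+(\xi-\zeta)S_M(\xi),\qquad B=Y\big(\ell_M(\xi)+\delta\big).\tag{5}$$

*For $M=\infty$ the delay is finite exactly when $\xi<1$, and then $\ell_\infty=1/(h(1-Y))$.*

*Proof:* See Appendix B.

The mean $\ell_M(\xi)$ is nondecreasing in both $M$ and $\xi$. Hence $Y_M$ and $B_M$ are continuous and strictly increasing in $u$ wherever the delay is finite.

## 6 Throughput Optimization under the Delay Constraint

### 6.1 General Case

Define

$$\Psi(C)=\min_{(u,r)\in\mathcal A}\frac{C-r}{1-u},$$

and let $\mathcal A(C)$ be the set of minimizers. Let $a^\circ$ be the element of $\mathcal A(c)$ with the smallest $u$. Let $D^\circ\le\infty$ be the delay of the static protocol that uses $a^\circ$.

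Given $\eta>0$ and $b\in\mathbb R$, set

$$C_i=\frac{b+\eta i}{\delta}+\frac{(1-\lambda)\eta}{\delta^2}$$

for every $i\ge0$ at which this expression is at least $K$. Obtain the finitely many remaining terms from

$$(1-\lambda)C_{i-1}=b+\eta i+\rho\Psi(C_i)-\lambda C_i.\tag{6}$$

Exactly one value $b=b(\eta)$ gives $C_0=c+\eta$ (Appendix C), and we use that value.

**Theorem 1.** *The following hold for every $P_2>0$, with fixed power or power control.*

*(i) If $D_{\max}\ge D^\circ$, the static protocol using $a^\circ$ is optimal among all causal protocols, and $T^*=c-\rho\Psi(c)$.*

*(ii) If $D_{\max}<D^\circ$, then $b(\cdot)$ is convex and*

$$T^*=\min_{\eta>0}\ \big\{b(\eta)+\eta\lambda(D_{\max}-1)\big\}.\tag{7}$$

*Fix a minimizing $\eta$. A stationary protocol is optimal if and only if $D=D_{\max}$ and it uses only actions in $\mathcal A(C_i)$ at $Q=i\ge1$. In such a protocol $u_i$ is nonincreasing, and the STs are silent for $Q\ge\delta K/\eta$. No static protocol is optimal.*

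*(iii) With fixed power and $C\ge c$, let*

$$\hat x(C)=\min\left\{\left[\frac1{1-\beta}-W\!\left(\frac{\beta C\,e^{1/(1-\beta)}}{A(1-\beta)}\right)\right]^+,\ \bar x\right\}.\tag{8}$$

*Here $W$ is the Lambert branch $W_0$ for $\beta<1$ and $W_{-1}$ for $\beta>1$, and $\hat x=0$ if the argument is below $-1/e$. For $\beta=1$ the expression in brackets is $\ln(A/C)$. In terms of $x$, we have $\mathcal A(C)=\{\hat x(C)\}$ if $\beta\le2$, and $\mathcal A(C)\subseteq\{0,\hat x(C)\}$ otherwise.*

*(iv) In a regular network and for $C\ge c$, the set $\mathcal A(C)$ is a single efficient action. Its $u$ solves $f(u)+(1-u)f'(u)=C$. If there is no interior solution, $u$ is $0$ or $\bar u$ according as the left side stays below or above $C$.*

*Proof:* See Appendix C.

**Remark 2.** For $C=c$ and $\beta<1$, (8) is the formula of [1, Lemma 3], once the busy-slot noise factor omitted there is restored. When the delay constraint binds, [1] truncates this value. The optimal protocol instead replaces $c$ by a constant $C_i$ that grows with the backlog.

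**Remark 3.** The proofs of Lemma 1 and of parts (i) and (ii) apply unchanged to any compact subset of $\mathcal A$ that contains silence.

### 6.2 Case with a Given Congestion Threshold

Define

$$E_M(u)=u+\frac{1-u}{\gamma S_M(\xi)}\quad(M<\infty),\qquad E_\infty(u)=\frac{\delta(1-u)}\rho .$$

**Theorem 2.** *Let the network be regular and $1\le M\le\infty$. The equation*

$$\big(f'(u)-c\big)E_M(u)=\big(f(u)-cu\big)E_M'(u)\tag{9}$$

*has at most one root in $(0,\bar u)$ with $f(u)>cu$. Put $u_M^\circ=0$ if $f'(0^+)\le c$. Otherwise let $u_M^\circ$ be that root, or $\bar u$ if there is none. Let $u_M^D$ be the largest $u\le\bar u$ with $B_M(u)\le\lambda(D_{\max}-D_0)$. Then $T_M^*$ is attained by the efficient action with*

$$u=\min\{u_M^\circ,\ u_M^D\}.$$

*Proof:* See Appendix D.

With fixed power, this extends [1, Theorem 2] to every $M$. With power control, it optimizes $q$ and $P$ jointly through (2). That problem differs from the joint problem in [1] only in allowing full power in idle slots, which cannot harm either network.

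### 6.3 Cost of Omitting Congestion Control

**Theorem 3.** *In every regular network,*

$$T^*\le\Big(1+\frac1{\sqrt{2(1-\rho)}}\Big)T_\infty^* .$$

*Conversely, fix $\hat\mu$ and take a fixed power with $\beta_2\le2$. As $\rho\to1$,*

$$\sup_{\lambda_s,R,D_{\max}}\frac{T^*}{T_\infty^*}=\frac1{\sqrt{2(1-\rho)}}+O(1).$$

*Proof:* See Appendix E.

Theorem 1 therefore improves on the throughput of [1, Theorem 2] by an unbounded factor, even under the assumptions of that theorem.

### 6.4 Case with Limited Signaling

Let $x^\bullet=\bar xe^{-\bar x}\le1/e$. This number depends on neither $\lambda$, $D_{\max}$ nor the powers. When $\lambda_s\kappa\ge1$, it corresponds to dividing the idle-slot access probability by $e$.

**Theorem 4.** *Assume fixed power, of any value.*

*(i) Some feasible randomized threshold protocol with $x=x^\bullet$ has*

$$T\ge e^{-x^\bullet}T^*\ge e^{-1/e}\,T^*>0.69\,T^*.$$

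*(ii) For every $\bar x\in(0,1]$ and $\varepsilon>0$, there is a network with this $\bar x$ and the following property. For every choice of $x'$, there are $\lambda$ and $D_{\max}$ such that every feasible protocol with busy-slot actions in $\{0,x'\}$ has $T\le(e^{-x^\bullet}+\varepsilon)T^*$.*

*(iii) For every integer $L\ge1$, some feasible stationary protocol using only the values $x=(j/L)^2\bar x$, $0\le j\le L$, has $T\ge e^{-1/L^2}T^*$.*

*Proof:* See Appendix F.

Taking $L=7$ shows that three bits per busy slot give more than $97\%$ of the optimum. Finally, we return to the deterministic threshold of [1].

**Theorem 5.** *With fixed power and $\beta_2\le2$,*

$$\sup_MT_M^*\ge\tfrac45e^{-x^\bullet}T^*>0.55\,T^*.$$

*No constant larger than $4/5$ is a valid guarantee for all such networks.*

*Proof:* See Appendix G.

## 7 Numerical Comparison

The parameters of [1, Table 1] give $\lambda_s\kappa\approx1.579$ and $\bar d\approx421$ m. At the power cap, $\beta_2\approx0.80$, so the network is regular. The table compares the numerical optima of [1, Table 2] with the relation in Remark 1.

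| $\lambda$ | $M$ | $P$ in [1] (mW) | $q$ in [1] | $\omega(P)/(\lambda_s\kappa)$ |
|---|---|---|---|---|
| 0.7 | 1 | 0.0062 | 0.290 | 0.293 |
| 0.7 | 3 | 0.0081 | 0.304 | 0.315 |
| 0.5 | 1 | 0.0094 | 0.323 | 0.327 |
| 0.5 | 3 | 0.0120 | 0.344 | 0.346 |
| 0.3 | 1 | 0.0124 | 0.349 | 0.349 |
| 0.3 | 3 | 0.0177 | 0.377 | 0.377 |

At these powers $e^{-\nu(P)}>0.998$, so the different treatment of idle slots has little effect. No proof depends on this comparison.

## 8 Conclusions

We solved the delay constrained shared access problem over all causal random access protocols. In regular networks, ignoring the backlog has a worst-case cost of order $(1-\rho)^{-1/2}$. At fixed power, one bit per busy slot reduces this cost to a constant.

Two questions remain open. The exact guarantee of the deterministic threshold lies between $0.55$ and $0.8$, and our bounds meet only as $\lambda_s\to0$. We also have not extended Theorems 2, 3 and 5 beyond the regular range.

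## Appendix A: Proof of Proposition 1

With fixed power, $x>\bar x$ is dominated by $\bar x$. On $(0,\bar x)$,

$$f'(u)=(A/\beta)(1-x)e^{(\beta-1)x}>0.$$

Its logarithmic derivative in $x$ is $\beta-1-1/(1-x)<0$, which gives strict concavity.

With power control, put $s=\beta x$, so that $u=1-e^{-s}$. The function $\omega$ increases strictly from $-\infty$ to $1$, and $d\ln A/d\ln\beta=1-\omega$. Consider

$$\ln r-(1-t)\ln s=[t\ln x-x]+[\ln A-(1-t)\ln\beta].$$

The two brackets have derivatives $t-x$ in $\ln x$ and $t-\omega$ in $\ln\beta$. Hence (2) is the unique maximizer of this expression. In particular, it maximizes $r$ among the actions with the same $s$.

Along (2), $s$ increases continuously and strictly from $0$ to $\beta_2\bar x$. The endpoint maximizes $r$ over $\mathcal A$, so it dominates every action with larger $s$.

The maximization also shows that $1-t$ is a supergradient of $\ln r$ as a function of $\ln s$ along the curve. It is continuous, so it is the derivative. Therefore $f'(u)=(1-t)re^s/s>0$ in the interior. Since $s=\beta x\le t$,

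$$\frac{d\ln(re^s/s)}{d\ln s}=s-t\le0.$$

Thus $f'$ is strictly decreasing. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* Consider the joint probability laws of queue size and action that satisfy (3). Since $0<\mu_i<1$ for $i\ge1$, all $\pi_i$ are positive. Each such law is therefore the steady state of the stationary protocol given by its conditional action laws.

The equations (3) and the throughput are linear and weakly continuous in the law. The delay $\lambda^{-1}\sum_{i\ge1}(i+1)\pi_i$ is linear and lower semicontinuous, and a bound on it implies tightness. The feasible laws thus form a compact convex set. This gives attainment and concavity among stationary protocols.

For a causal protocol with finite delay, take the expected empirical laws of the first $N$ slots, along a subsequence attaining $T$. They are tight, so a further subsequence converges. The numbers of transitions $i\to i+1$ and $i+1\to i$ differ by at most one, so the limit satisfies (3). It has throughput $T$ and delay at most $D$. ∎

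*Lemma 2.* Put $p_i=\pi_{i+1}\mu_{i+1}/\lambda$ for $i\ge-1$, so that $p_{-1}=0$. By (3),

$$\pi_i=\lambda p_{i-1}+(1-\lambda)p_i,\qquad \pi_i(1-u_i)=\rho p_{i-1}.\tag{10}$$

Hence $\sum p_i=1$ and $\bar Q=\lambda+\sum ip_i$. Subtracting the two equations gives $p_i=\zeta p_{i-1}+hy_i$. It follows that

$$\sum y_i=1,\qquad p_i=h\sum_{j\le i}\zeta^{i-j}y_j\le h,\qquad \sum ip_i=\frac\zeta h+\sum iy_i.$$

In particular $\pi_i\le h$. Since $\pi_0=\delta y_0$, we have $1-\pi_0=\rho+\delta Y$. Substitute into $\lambda D=\bar Q+1-\pi_0$ and subtract the value for silence, where $Y=0$. This gives the formula for $B$. The formula for $T$ follows from $\pi_0=\delta-\sum_{i\ge1}\pi_iu_i$.

For a threshold protocol, (3) gives

$$\pi_i=\pi_0\frac{\gamma\,\xi^{i-1}}{1-u},\qquad y_i=y_0(\xi-\zeta)\xi^{i-1}\qquad(1\le i\le M),\tag{11}$$

and $y_i=0$ for $i>M$. Summing proves the remaining claims. ∎

## Appendix C: Proof of Theorem 1

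*The recursion.* For $C\ge K$ we have $C-r\ge C(1-u)$, so $\Psi(C)=C$. For $C>K$, silence is the only minimizer. Substitution shows that the affine tail satisfies (6). The recursion may therefore be started at any sufficiently large index.

The function $H(C)=\rho\Psi(C)-\lambda C$ is a minimum of affine functions whose slopes are bounded and at least $\rho-\lambda>0$. Hence every $C_i$ is continuous and increasing in $b$, and $C_0$ increases at rate at least one. This proves that $b(\eta)$ exists and is unique.

Differencing (6) gives

$$(1-\lambda)(C_i-C_{i-1})=\eta+H(C_{i+1})-H(C_i).$$

Backward induction yields $C_i-C_{i-1}\ge\eta/\delta$, so $C_i>c+i\eta/\delta$.

*An identity.* For a stationary protocol with finite delay, set

$$\epsilon_i=C_i-r_i-(1-u_i)\Psi(C_i)\ge0,\qquad i\ge1.$$

Equality holds exactly when the protocol uses only $\mathcal A(C_i)$ at $Q=i$. Since $C_i=O(i)$, all sums below converge absolutely. By (10) and (6),

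$$\begin{aligned}\sum_{i\ge1}\pi_i\epsilon_i&=\sum_{i\ge1}p_{i-1}\big[\lambda C_i+(1-\lambda)C_{i-1}-\rho\Psi(C_i)\big]-\pi_0C_0-(T-c\pi_0)\\&=b+\eta(\bar Q+1-\lambda)-\eta\pi_0-T.\end{aligned}$$

That is,

$$T=b(\eta)+\eta\lambda(D-1)-\sum_{i\ge1}\pi_i\epsilon_i.\tag{12}$$

A protocol that selects its actions from the sets $\mathcal A(C_i)$ is silent for large $Q$, so it has finite delay. Thus $b(\eta)$ is the maximum of $T-\eta\lambda(D-1)$ over protocols with finite delay, and it is convex in $\eta$.

*Part (i).* Let $(\tilde u,\tilde r)$ be the mean busy-slot action of a stationary protocol with finite delay. By (10), $(1-\pi_0)(1-\tilde u)=\rho$. Hence $1-\tilde u>\rho$ and

$$T=c-\rho\,\frac{c-\tilde r}{1-\tilde u}\le c-\rho\Psi(c).\tag{13}$$

Equality holds exactly when only actions in $\mathcal A(c)$ are used. With Lemma 1, this proves (i).

*Part (ii).* Let $\eta\lambda\ge0$ be a supergradient of $T^*$ at $D_{\max}$. Every protocol with finite delay then satisfies

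$$T\le T^*+\eta\lambda(D-D_{\max}).\tag{14}$$

Suppose that $\eta=0$, and take an optimal stationary protocol. If (13) were strict for it, we could use its average busy-slot action law at every $Q\ge1$, mixed with a small probability of $a^\circ$. The new protocol has finite delay because $1-\tilde u>\rho$. By the equality in (13) it has larger throughput, contradicting (14). So the optimal protocol uses only $\mathcal A(c)$. Monotonicity then gives $D\ge D^\circ>D_{\max}$, again a contradiction.

Hence $\eta>0$, and (14) gives $b(\eta)+\eta\lambda(D_{\max}-1)\le T^*$. By (12), the reverse inequality holds for every positive multiplier. This proves (7), and equality in (12) gives the stated optimality conditions.

If $C<C'$ have minimizers with losses $u$ and $u'$, adding their two optimality inequalities gives $u'\le u$. So $u_i$ is nonincreasing. For $i\ge\delta K/\eta$ we have $C_i>K$, which forces silence. An optimal static protocol would therefore be silent in every busy slot, but then $D=D_0<D_{\max}$.

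*Part (iii).* Since $C>r$ for every action, minimizers are efficient, so $x\le\bar x$. The derivative of $(C-Axe^{-x})e^{\beta x}$ has the sign of $\beta C/A-\chi(x)$, where

$$\chi(x)=e^{-x}\big(1+(\beta-1)x\big).$$

For $\beta\le1$, $\chi$ is strictly decreasing wherever it is positive. For $\beta>1$, it increases up to $x_c=(\beta-2)/(\beta-1)$ and then decreases to zero.

For $\beta\ne1$, substituting $x=1/(1-\beta)-w$ turns $\chi(x)=\beta C/A$ into

$$we^w=\frac{\beta C\,e^{1/(1-\beta)}}{A(1-\beta)}.$$

For $\beta>1$, the decreasing branch of $\chi$ corresponds to $w\le-1$, and the objective is increasing if there is no root. For $\beta=1$ the root is $\ln(A/C)$.

If $\beta\le2$, the derivative changes sign at most once on $[0,\bar x]$, from negative to positive. This gives (8). If $\beta>2$, the objective may first increase, which adds only the candidate $x=0$.

*Part (iv).* The derivative of $(C-f(u))/(1-u)$ has the sign of $C-f(u)-(1-u)f'(u)$. This is strictly increasing in $u$, because $f$ is strictly concave. ∎

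## Appendix D: Proof of Theorem 2

Suppose that $(u',r')$ dominates the action of a threshold protocol. Then

$$T\le\pi_0(c-r')+\mathbb P[Q\le M]\,r'.$$

By monotonicity, switching to $(u',r')$ lowers neither probability and does not increase the delay. We may therefore restrict attention to efficient actions.

By (11) and $\sum_{i\ge0}\pi_iu_i=\delta$, we have $\mathbb P[1\le Q\le M]=\delta/E_M(u)$ whenever the delay is finite. Thus (4) gives

$$T=c\delta+\delta g(u),\qquad g=\phi/E_M,\qquad \phi(u)=f(u)-cu.$$

*The function $E_M$ is convex.* This is clear for $M=\infty$. For finite $M$, the second derivative of $1/S_M(\xi)$ has the sign of

$$2(S_M')^2-S_MS_M''=\sum_{0\le j,l<M}\big(2jl-j(j-1)\big)\xi^{j+l-2}.$$

Fix $n=j+l$. The index $j$ runs over $N\le n+1$ consecutive integers, with mean $n/2$ and variance $(N^2-1)/12$. The average of $2jl-j(j-1)$ over these values is

$$\frac{n^2}4+\frac n2-\frac{N^2-1}4=\frac{(n+1)^2-N^2}4\ge0.$$

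So $1/S_M$ is convex on $\xi>0$. Both $1-u$ and $(1-u)\xi$ are affine in $u$. Hence $(1-u)/S_M(\xi)$ is the perspective of a convex function composed with an affine map, and is convex.

*Maximization.* If $f'(0^+)\le c$, then $\phi\le0$ and silence is optimal. Otherwise $I=\{\phi>0\}$ is an interval with left endpoint $0$, and (9) is the equation $g'=0$.

At a root $u_0\in I$, the strictly concave function $\phi-g(u_0)E_M$ vanishes together with its derivative. It is therefore negative elsewhere, so $u_0$ is the unique global maximizer of $g$. In particular, there is at most one such root. Since $g(0)=0$, the function $g$ increases up to that root. If there is no root, $g$ increases throughout $I$, which forces $I=(0,\bar u]$.

The feasible set is $[0,u_M^D]$, and the result follows. ∎

## Appendix E: Proof of Theorem 3

*Upper bound.* By Theorem 1, some optimal stationary protocol uses one efficient action $u_i$ at each queue size. Let $Y$ and $B$ be its values from Lemma 2, and let $\tilde u$ be its mean busy-slot loss.

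The static protocol with loss $\tilde u$ has the same $\pi_0$, hence the same $Y$. By Jensen's inequality its throughput is at least $T^*$. If it is feasible, we are done. Otherwise reduce its loss to the value $u'$ at which its excess delay $B'$ equals $B$. Primes now refer to this feasible static protocol. We have $Y'\le Y$, so $\pi_0'\ge\pi_0$.

By concavity,

$$f(u)=\int\min\{u/\tau,1\}\,G(d\tau)$$

for a nonnegative measure $G$ on $(0,\bar u]$ of mass $f(\bar u)<c$. With $m_\tau=\sum_{i\ge1}\pi_i\min\{u_i/\tau,1\}$,

$$T^*=\pi_0\big(c-f(\bar u)\big)+\int(\pi_0+m_\tau)\,G(d\tau),$$

and the same formula holds for the static protocol. Dropping the index $\tau$, it suffices to prove

$$\pi_0+m\le\Big(1+\frac1{\sqrt{2\delta}}\Big)(\pi_0'+m').\tag{15}$$

If $\tau\le u'$, then $\pi_0'+m'=1$ and (15) holds. Let $\tau>u'$. Then $m'=\delta Y'/\tau$ and $m\le\delta/\tau$, so

$$m-m'\le(1-Y')m.\tag{16}$$

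The terms $n_i$ of the sum defining $m$ lie in $[0,h]$. Hence

$$m^2\le2\sum_in_i\sum_{j\le i}n_j\le2h\sum_iin_i.$$

Using $m\le1$, then (4), and then $B=B'$ with (5), we obtain

$$\frac{m^2}2\Big(\frac1h+\delta\Big)\le\sum_i(i+\delta)n_i\le\frac{\delta B}\tau=m'\Big(\frac1{h(1-Y')}+\delta\Big)\le\frac{m'}{1-Y'}\Big(\frac1h+\delta\Big).$$

Therefore $\pi_0'+m'\ge(1-Y')(\delta+m^2/2)$. Together with (16), this gives

$$\frac{\pi_0+m}{\pi_0'+m'}-1\le\frac m{\delta+m^2/2}\le\frac1{\sqrt{2\delta}},$$

which is (15).

*Lower bound.* Fix $\lambda$, $\hat\mu$ and the power, and let $\lambda_s\to0$ and $R\to\infty$. Then $\bar u\to0$ and $k\to1$. Uniformly over non-silent actions, $r/u=(1+o(1))c/\bar u$. By (4), uniformly over stationary protocols with finite delay,

$$T=c\delta\big[1+(1+o(1))\,Y/\bar u\big].\tag{17}$$

Set $D_{\max}$ equal to the delay of the protocol with a fixed finite threshold $M$ and loss $\bar u$. By (11), this protocol has

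$$Y/\bar u\to\gamma(1-\zeta^M)/h,\qquad B/\bar u\le\gamma M(M+3)/2+o(1).$$

By (5), every feasible static protocol has $Y'\le hB$. The supremum in the theorem is therefore at least

$$\frac{1+\gamma(1-\zeta^M)/h}{1+\gamma hM(M+3)/2}.$$

Choose $M=\lceil\sqrt{2/(\gamma h)}\,\rceil$. As $\rho\to1$ with $\hat\mu$ fixed, $\gamma=\Theta(1)$ and $\gamma/h=\rho/\delta$. The numerator is $\gamma M+O(1)=\sqrt{2/\delta}+O(1)$, and the denominator is $2+O(\sqrt\delta)$. The ratio is $1/\sqrt{2\delta}+O(1)$. ∎

## Appendix F: Proof of Theorem 4

*A coupling.* Take a finite menu of values of $x$ that contains $0$, and let $\Gamma\le1$. Suppose that to each $x\in[0,\bar x]$ we can attach a random menu element $X$ with

$$\mathbb E[X]\le x,\qquad \mathbb E[Xe^{-X}]\ge\Gamma xe^{-x}.\tag{18}$$

Since $\mu(x)$ is convex and decreasing, $\mathbb E[\mu(X)]\ge\mu(x)$.

Fix an optimal stationary protocol. By Theorem 1 it uses only $x\le\bar x$. The PT keeps a counter $V_n$, initially zero, which receives the real arrivals. When $V_n>0$, it draws the action $x$ that the optimal protocol would use at queue size $V_n$, and proceeds as follows.

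- If $Q_n>0$, the STs use $X$. After a real departure, the counter is decremented with probability $\mu(x)/\mathbb E[\mu(X)]$.
- If $Q_n=0$, the counter is decremented with probability $\mu(x)$.

The counter has the law of the queue under the optimal protocol, and $Q_n\le V_n$ by induction. The new protocol is therefore feasible. In each slot its expected throughput is at least $\Gamma$ times the simulated one, by (18) and because an idle slot yields the largest value, $c$. By Remark 3, some feasible stationary protocol on the menu has $T\ge\Gamma T^*$.

*Part (i).* Let $X=x^\bullet$ with probability $\min\{1,x/x^\bullet\}$, and $X=0$ otherwise. On $[0,\bar x]$ we have $xe^{-x}\le\min\{x,x^\bullet\}$, so (18) holds with $\Gamma=e^{-x^\bullet}$.

Now apply Theorem 1 to the menu $\{0,x^\bullet\}$. In case (i) of that theorem, an optimal protocol has $M=0$ or $M=\infty$. In case (ii), the two actions tie for at most one value of $C$, and $C_i$ is strictly increasing. So a randomized threshold protocol is optimal on this menu.

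*Part (ii).* Take $\lambda_s\kappa=\bar x$ and a small $\beta\le\bar x$. Take $R$ so large that $k\ge1/2$, which gives $c\le A$.

For a test value $x\in(0,\bar x]$, choose $\rho=e^{-\beta(1+\beta)x}$. The static protocol with action $x$ then has finite delay, which we take as $D_{\max}$. Thus $T^*\ge r(x)$ and $\delta\le\beta(1+\beta)x$.

By Remark 3, it suffices to bound stationary protocols on $\{0,x'\}$. Suppose that such a protocol uses $x'>0$ in a fraction $w$ of all slots. Lemma 2 gives $w\,u(x')\le\delta$, while $u(x')\ge\beta x'e^{-\beta}$. Hence

$$\frac T{T^*}\le\frac{c\delta+w\,r(x')}{r(x)}\le2e\beta+\min\Big\{1,\frac{e^{2\beta}x}{x'}\Big\}\frac{x'e^{-x'}}{xe^{-x}},$$

where the last term is absent if $x'=0$.

If $x'\le x^\bullet$, choose $x=\bar x$, and the last term is at most $e^{-x^\bullet}$. If $x'>x^\bullet$, choose $x=\beta$, and it is at most $e^{3\beta-x^\bullet}$. A sufficiently small $\beta$, independent of $x'$, proves the claim.

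*Part (iii).* Let $x>0$ lie between consecutive menu points $x_-$ and $x_+$. Let $X$ take these two values with mean $x$. Then

$$\frac{\mathbb E[X^2]}x=x_-+x_+-\frac{x_-x_+}x\le x+\big(\sqrt{x_+}-\sqrt{x_-}\big)^2\le x+\frac1{L^2}.$$

Jensen's inequality for the size-biased law of $X$ gives $\mathbb E[Xe^{-X}]\ge x\exp(-\mathbb E[X^2]/x)$. So (18) holds with $\Gamma=e^{-1/L^2}$. ∎

## Appendix G: Proof of Theorem 5

*Rounding.* Take the protocol of Theorem 4(i), with loss $u$ and threshold $M$. We may assume $M<\infty$. By (4),

$$T=\delta\big[c+Y\big(f(u)/u-c\big)\big].$$

If $Y=0$ or $f(u)\le cu$, silence does at least as well. Otherwise, since $f(u)/u$ is decreasing, it suffices to find a threshold protocol with

$$u'\le u,\qquad Y'\ge4Y/5,\qquad B'\le B.$$

Monotonicity gives $Y\le Y_{M+1}(u)$. If $M=0$, use threshold $1$ with $Y_1(u')=Y$, so that $B'=B$. If $M\ge1$ and $Y_M(u)\ge4Y/5$, use threshold $M$ with $u'=u$.

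In the remaining case, use threshold $M+1$ and choose $u'\le u$ with $Y'=4Y/5$. Let $\xi'\le\xi$ correspond to $u'$, and set

$$\ell=\ell_M(\xi'),\qquad z=(\xi')^M,\qquad w=z/S_{M+1}(\xi'),\qquad v=y_{M+1},$$

where $y$ belongs to the randomized protocol.

By (3), the numbers $y_0,\dots,y_M$ are $1-v$ times those of the protocol with threshold $M$ and loss $u$. Hence

$$1-Y=(1-v)\big(1-Y_M(u)\big)\ge(1-v)(1-Y'),$$

which gives $v\ge Y'/(4(1-Y'))$. Since $\ell\le\ell_M(\xi)$, we also have

$$B\ge Y(\ell+\delta)+v(M+1-\ell),\qquad B'=Y'\big[\ell+\delta+w(M+1-\ell)\big].$$

Using $Y-Y'=Y'/4$, we obtain

$$B-B'\ge\frac{Y'(M+1-\ell)}4\left[\frac\ell{M+1-\ell}+\frac1{1-Y'}-4w\right].$$

If $\xi'\le1$, then $w\le1/(M+1)$. The bracket is at least $1/M+1-4/(M+1)\ge0$.

If $\xi'>1$, then $\ell\ge(M+1)/2$ and $w\le z/(1+z)$. By (5), $1/(1-Y')\ge(\xi')^{M+1}\ge z$. The bracket is at least $1+z-4z/(1+z)\ge0$.

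Thus $B'\le B$, and Theorem 4(i) gives the guarantee.

*The limit $4/5$.* Work in the limit leading to (17). Set $D_{\max}$ equal to the delay of the protocol with $u_1=\bar u$, $u_2=\bar u/4$ and silence above. For this protocol,

$$Y/\bar u\to\gamma(1+\zeta/4),\qquad B/\bar u\to\gamma\big[1+\delta+(2+\delta)\zeta/4\big].$$

A protocol with threshold $1$ has $Y'/\bar u\le\gamma+o(1)$. A feasible protocol with threshold at least $2$ has $Y'\le B/\ell_2(\zeta)$, by (5).

Now let $\rho\to1$, so that $\zeta\to1$, $\ell_2(\zeta)\to3/2$ and $\gamma\to\gamma_1:=\hat\mu/(1-\hat\mu)$. By (17), the resulting upper bound on $\sup_MT_M^*/T^*$ tends to $(1+\gamma_1)/(1+5\gamma_1/4)$. This tends to $4/5$ as $\hat\mu\to1$. ∎

## References

[1] Z. Chen, N. Pappas, M. Kountouris and V. Angelakis, "On the performance of delay aware shared access with priorities," arXiv:1603.08885, 2016.

[2] Z. Chen, N. Pappas, M. Kountouris and V. Angelakis, "Throughput with delay constraints in a shared access network with priorities," *IEEE Trans. Wireless Commun.*, 2018, doi:10.1109/TWC.2018.2851213.

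[3] N. Pappas and M. Kountouris, "Throughput of a cognitive radio network under congestion constraints: A network-level study," arXiv:1501.07510, 2015.

[4] S. Stidham and R. R. Weber, "Monotonic and insensitive optimal policies for control of queues with undiscounted costs," *Oper. Res.*, vol. 37, pp. 611–625, 1989.

[5] J. M. George and J. M. Harrison, "Dynamic control of a queue with adjustable service rate," *Oper. Res.*, vol. 49, pp. 720–731, 2001.

[6] B. Ata, "Dynamic power control in a wireless static channel subject to a quality-of-service constraint," *Oper. Res.*, vol. 53, pp. 842–851, 2005.

[7] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[8] Vineeth B. S. and U. Mukherji, "On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue," arXiv:1311.0486, 2013.

[9] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

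[10] O. Besbes, A. N. Elmachtoub and Y. Sun, "Static pricing: Universal guarantees for reusable resources," arXiv:1905.00731, 2019.

[11] J. Bergquist and A. N. Elmachtoub, "Static pricing guarantees for queueing systems," arXiv:2305.09168, 2023.

[12] S. W. Fuhrmann and R. B. Cooper, "Stochastic decompositions in the M/G/1 queue with generalized vacations," *Oper. Res.*, vol. 33, pp. 1117–1129, 1985.
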